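\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Convergence Proof for Group Distributionally Robust Learning by Descent--Mirror-Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on data from several groups should perform well on each of them, even when the group distributions are uncertain. Konti et al.\ pursue this goal with a descent--mirror-ascent algorithm and show that it reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-6})$ iterations. Their analysis follows the standard one for nonconvex-concave problems, which cuts the run into blocks and compares the iterates in each block with a maximizer frozen at its start. We prove the same theorem, for the same algorithm and step sizes, by summing a single one-step inequality. The new ingredient is a potential for the group weights, namely the Kullback--Leibler Moreau envelope of their suboptimality. The proof gives explicit constants and uses neither blocks nor differentiability of the robust losses.
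\end{abstract}

\section{Introduction}

Training data often come from several environments, and a small average loss can conceal a large loss on one of them. Group Distributionally Robust Optimization (Group DRO) responds by minimizing the loss of the worst group \cite{sagawa}, while Wasserstein DRO protects against perturbations of a single distribution \cite{sinha}. Konti et al.\ \cite{konti} combine the two. Their algorithm perturbs the samples, reweights the groups by mirror ascent, and updates the model by gradient descent. Their main theorem \cite[Theorem A.1]{konti} bounds the number of iterations needed to reach an approximately stationary point of the worst-group robust loss.

The difficulty in such a theorem is that the weights take only one ascent step before the objective moves. The standard remedy is due to Lin, Jin and Jordan \cite{lin20}, who give a streamlined account in \cite{lin25}. One freezes a maximizer at time $s$, bounds how much it has deteriorated at each later time $t$, sums this two-index estimate over a block of iterations, and then sums over the blocks. Bo\c{t} and B\"ohm \cite{bot} use this technique for alternating updates, and \cite{konti} adapts it to mirror ascent, after first obtaining smoothness of the robust losses from \cite{sinha}. Analyses by Lyapunov functions are available for methods that add smoothing or a dual perturbation to the updates \cite{li}, but those are different algorithms.

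In this note, we replace the block argument by a potential. Davis and Drusvyatskiy \cite{davis} control a descent step by inserting the old minimizer of a Moreau envelope into the new envelope. We observe that the same move controls the ascent step against a moving objective, once it is applied to an envelope of the suboptimality of the weights. The two resulting inequalities contain the current suboptimality with opposite signs, so it cancels when they are added.

The descent half of our proof is known \cite{davis,jin,lin20}, and we include it in full. Bregman--Moreau envelopes were used as potentials for mirror descent on a fixed objective by Zhang and He \cite{zhang}. Our contribution is the use of such an envelope in place of the blocks (Lemma~\ref{lem:ascent}), which we have not seen in earlier work.

Sections~\ref{sec:setup} and~\ref{sec:method} recall the problem and the algorithm. Section~\ref{sec:analysis} contains the entire proof, Section~\ref{sec:discussion} compares it with the original, and Section~\ref{sec:conclusion} summarizes. The Appendix, which the proof does not use, shows that the hypothesis on the weights inherited from \cite{konti} cannot be dropped.

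\section{Problem Setup}\label{sec:setup}

The training set consists of samples $\xi_i=(x_i,y_i)\in\mathcal Z$ with group labels $g_i\in\{1,\dots,G\}$, for $i=1,\dots,N$. Group $g$ has $N_g\ge1$ samples. Let $f_\theta$ be a model with parameters $\theta\in\mathbb R^d$, let $\mathcal L$ be a loss, $c$ a transportation cost, and $\gamma\ge0$ a penalty. The penalized loss and the robust loss of group $g$ are
\[
\phi(\theta;\xi,z)=\mathcal L(f_\theta;z)-\gamma c(\xi,z),
\qquad
F_g(\theta)=\frac1{N_g}\sum_{i:\,g_i=g}\ \sup_{z\in\mathcal Z}\phi(\theta;\xi_i,z).
\]
For $q$ in the probability simplex $\Delta_G$, set
\[
\Psi(\theta,q)=\sum_{g=1}^G q_gF_g(\theta),\qquad
P(\theta)=\max_{q\in\Delta_G}\Psi(\theta,q),\qquad
\Gamma(\theta,q)=P(\theta)-\Psi(\theta,q)\ge0 .
\]
The objective is $P$, which we take to be bounded below, since otherwise the bound in \cite{konti} is infinite. The gap $\Gamma(\theta,q)$ measures the suboptimality of the weights $q$.

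\section{Methodology}\label{sec:method}

We study Algorithm 2 of \cite{konti} without modification. It starts from $\theta_0\in\mathbb R^d$ and $q_{0,g}=N_g/N$, and for $t=0,1,\dots$ computes
\begin{align}
z_{t,i}&\in\operatorname*{arg\,max}_{z\in\mathcal Z}\phi(\theta_t;\xi_i,z),\qquad i=1,\dots,N,\label{eq:z}\\
q_{t+1,g}&=q_{t,g}\,e^{\eta_qF_g(\theta_t)}/Z_t,\qquad g=1,\dots,G,\label{eq:q}\\
\theta_{t+1}&=\theta_t-\eta_\theta v_t,\qquad
v_t=\sum_{i=1}^N\frac{q_{t+1,g_i}}{N_{g_i}}\nabla_\theta\phi(\theta_t;\xi_i,z_{t,i}),\label{eq:theta}
\end{align}
where $Z_t$ normalizes the weights. All weights remain positive. As in the analysis of \cite{konti}, the maximizers in \eqref{eq:z} are taken to exist and to be computed exactly. Section~\ref{sec:discussion} allows errors in this step. We write
\[
\Gamma_t=\Gamma(\theta_t,q_{t+1})
\]
for the gap of the weights used in the descent step.

\section{Convergence Analysis}\label{sec:analysis}

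\subsection{Preliminaries}

Norms are Euclidean. A function $h$ is \emph{$L$-smooth} if $\nabla h$ is $L$-Lipschitz, and \emph{$L$-weakly convex} if $h+\frac L2\|\cdot\|^2$ is convex. An $L$-smooth function is $L$-weakly convex and satisfies
\begin{equation}\label{eq:taylor}
h(w)\ge h(\theta)+\langle\nabla h(\theta),w-\theta\rangle-\tfrac L2\|w-\theta\|^2 .
\end{equation}
The Kullback--Leibler divergence $\KL(p\|q)=\sum_gp_g\ln(p_g/q_g)$ is nonnegative, and it is continuous in $p\in\Delta_G$ when $q$ has positive entries.

\begin{definition}[Moreau envelope and stationarity]
For an $L$-weakly convex $P:\mathbb R^d\to\mathbb R$, let
\begin{equation}\label{eq:M}
M(\theta)=P_{1/(2L)}(\theta)=\min_{w\in\mathbb R^d}\bigl\{P(w)+L\|w-\theta\|^2\bigr\}.
\end{equation}
We call $\theta$ an \emph{$\varepsilon$-stationary point} of $P$ if $\|\nabla M(\theta)\|\le\varepsilon$.
\end{definition}

This is the notion used in \cite{konti}. It rests on the following classical fact \cite[Lemma 2.2]{davis}, which is the only result our proof cites: the minimum in \eqref{eq:M} is attained at a unique point $w$, and $M$ is differentiable with
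\begin{equation}\label{eq:gradM}
\nabla M(\theta)=2L(\theta-w).
\end{equation}

\subsection{Properties of the Robust Loss}

Let $K$, $L$ and $D$ be positive constants.

\begin{assumption}[Loss]\label{as:loss}
For every $z\in\mathcal Z$, the map $\theta\mapsto\mathcal L(f_\theta;z)$ is $K$-Lipschitz and $L$-smooth.
\end{assumption}

\begin{assumption}[Weights]\label{as:D}
For every $t$, some maximizer $q_t^\star$ of $\Psi(\theta_t,\cdot)$ satisfies $\KL(q_t^\star\|q_t)\le D$.
\end{assumption}

Both hold in the setting of \cite{konti}. Assumptions A.2 and A.3 there make the loss $K$-Lipschitz and $L_{\theta\theta}$-smooth in $\theta$, so we may take $L$ to be the constant
\[
L_f=L_{\theta\theta}+\frac{L_{\theta z}L_{z\theta}}{[\gamma-L_{zz}]_+}\ \ge\ L_{\theta\theta}
\]
of their theorem. Their $D$ is a bound on the divergence, obtained as $D=\ln(1/\delta)$ from the hypothesis that $q_{t,g}\ge\delta$ for all $t$ and $g$ \cite[Lemmas A.4 and A.10]{konti}. That hypothesis gives $\KL(p\|q_t)\le\sum_gp_g\ln(1/q_{t,g})\le D$ for every $p\in\Delta_G$, and hence Assumption~\ref{as:D}.

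\begin{lemma}[Lower model]\label{lem:model}
Under Assumption~\ref{as:loss}, the functions $P$ and $\Psi(\cdot,q)$ are $K$-Lipschitz and $L$-weakly convex. Moreover, $\|v_t\|\le K$, and for all $w\in\mathbb R^d$,
\begin{equation}\label{eq:model}
P(w)\ge P(\theta_t)-\Gamma_t+\langle v_t,w-\theta_t\rangle-\tfrac L2\|w-\theta_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $q$ and $z_1,\dots,z_N$, the convex combination $h=\sum_i(q_{g_i}/N_{g_i})\,\phi(\cdot\,;\xi_i,z_i)$ is $K$-Lipschitz and $L$-smooth. Both $\Psi(\cdot,q)$ and $P$ are suprema of such functions, and suprema preserve the Lipschitz and weak convexity constants. The function $h_t$ given by $q_{t+1}$ and $(z_{t,i})_i$ satisfies $h_t\le P$, $h_t(\theta_t)=P(\theta_t)-\Gamma_t$ and $\nabla h_t(\theta_t)=v_t$. Thus $\|v_t\|\le K$, and \eqref{eq:taylor} gives \eqref{eq:model}.
\end{proof}

\subsection{Convergence of Descent--Mirror-Ascent}

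The first estimate is the argument of \cite{davis}, in the form used for min-max problems in \cite{jin,lin20}.

\begin{lemma}[Descent step]\label{lem:descent}
Under Assumption~\ref{as:loss},
\[
M(\theta_{t+1})-M(\theta_t)\le 2L\eta_\theta\Gamma_t-\frac{\eta_\theta}4\|\nabla M(\theta_t)\|^2+L\eta_\theta^2K^2 .
\]
\end{lemma}

\begin{proof}
Let $w$ attain $M(\theta_t)$ and put $r=\|w-\theta_t\|$. Then $P(w)+Lr^2\le P(\theta_t)$, so \eqref{eq:model} gives $\langle v_t,w-\theta_t\rangle\le\Gamma_t-\frac L2r^2$. Using the same $w$ as a candidate for $M(\theta_{t+1})$,
\[
M(\theta_{t+1})-M(\theta_t)\le L\|w-\theta_t+\eta_\theta v_t\|^2-Lr^2
\le 2L\eta_\theta\Gamma_t-\eta_\theta L^2r^2+L\eta_\theta^2K^2 .
\]
Finally, $Lr=\frac12\|\nabla M(\theta_t)\|$ by \eqref{eq:gradM}.
\end{proof}

To pay for the term $\Gamma_t$, we introduce a second envelope. For a real number $B>0$, let
\begin{equation}\label{eq:E}
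E_t=\min_{p\in\Delta_G}\bigl\{B\,\Gamma(\theta_t,p)+L\,\KL(p\|q_t)\bigr\}\ \ge 0 .
\end{equation}

\begin{lemma}[Ascent step]\label{lem:ascent}
Under Assumptions~\ref{as:loss} and~\ref{as:D}, with $\eta_q=1/L$,
\[
E_{t+1}-E_t\le-\Gamma_t+\frac{LD}B+2B\eta_\theta K^2 .
\]
\end{lemma}

\begin{proof}
Let $p$ attain $E_t$. The candidate $q_t^\star$ shows that $E_t\le LD$, so $\Gamma(\theta_t,p)\le LD/B$. By \eqref{eq:q}, $L\ln(q_{t+1,g}/q_{t,g})=F_g(\theta_t)-L\ln Z_t$. Multiplying by $q_{t+1,g}-p_g$ and summing over $g$ gives the usual three-point identity of mirror ascent,
\begin{equation}\label{eq:three}
L\bigl[\KL(p\|q_{t+1})-\KL(p\|q_t)+\KL(q_{t+1}\|q_t)\bigr]=\Gamma(\theta_t,p)-\Gamma_t .
\end{equation}
Now use the same $p$ as a candidate for $E_{t+1}$. By \eqref{eq:three}, the second term in \eqref{eq:E} increases by at most $LD/B-\Gamma_t$. The first increases by at most $2B\eta_\theta K^2$, because $\Gamma(\cdot,p)$ is $2K$-Lipschitz and $\|\theta_{t+1}-\theta_t\|\le\eta_\theta K$.
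\end{proof}

Adding the two lemmas proves the theorem. The case $L=L_f$ is \cite[Theorem A.1]{konti}.

\begin{theorem}[Iteration complexity]\label{thm:main}
Run \eqref{eq:z}--\eqref{eq:theta} with
\[
\eta_\theta=\min\Bigl\{\frac{\varepsilon^2}{16LK^2},\ \frac{\varepsilon^4}{4096L^3K^2D}\Bigr\},\qquad\eta_q=\frac1L,
\]
and suppose that Assumptions~\ref{as:loss} and~\ref{as:D} hold. Put $\hat\Delta_P=M(\theta_0)-\inf M$ and $\hat\Delta_0=P(\theta_0)-\Psi(\theta_0,q_0)$. For every positive integer
\begin{equation}\label{eq:T}
T\ge\frac{16\hat\Delta_P}{\eta_\theta\varepsilon^2}+\frac{1024L^3D\hat\Delta_0}{\varepsilon^4},
\end{equation}
we have $\frac1T\sum_{t=0}^{T-1}\|\nabla M(\theta_t)\|^2\le\varepsilon^2$. In particular, the algorithm visits an $\varepsilon$-stationary point of $P$ within
\[
\mathcal O\Bigl(\frac{L^3K^2D\hat\Delta_P}{\varepsilon^6}+\frac{L^3D\hat\Delta_0}{\varepsilon^4}\Bigr)
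\]
iterations as $\varepsilon\to0$. The implied constant is absolute throughout the range $\varepsilon\le16L\sqrt D$.
\end{theorem}

\begin{proof}
Take $B=32L^2D/\varepsilon^2$ and
\[
V_t=\frac4{\eta_\theta}\bigl(M(\theta_t)-\inf M\bigr)+8LE_t\ \ge0 .
\]
Multiply Lemma~\ref{lem:descent} by $4/\eta_\theta$, multiply Lemma~\ref{lem:ascent} by $8L$, and add. The gap $\Gamma_t$ cancels, leaving
\begin{equation}\label{eq:onestep}
\|\nabla M(\theta_t)\|^2\le V_t-V_{t+1}
+\underbrace{4L\eta_\theta K^2}_{\le\,\varepsilon^2/4}
+\underbrace{8L^2D/B}_{=\,\varepsilon^2/4}
+\underbrace{16LB\eta_\theta K^2}_{\le\,\varepsilon^2/8}.
\end{equation}
The candidate $p=q_0$ gives $E_0\le B\hat\Delta_0$. Hence $V_0\le4\hat\Delta_P/\eta_\theta+256L^3D\hat\Delta_0/\varepsilon^2\le T\varepsilon^2/4$, and averaging \eqref{eq:onestep} yields
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla M(\theta_t)\|^2\le\frac{V_0}T+\frac58\varepsilon^2\le\frac78\varepsilon^2 .
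\]
If $\varepsilon\le16L\sqrt D$, then $\eta_\theta$ is the second entry of the minimum, so the first term of \eqref{eq:T} equals $2^{16}L^3K^2D\hat\Delta_P/\varepsilon^6$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof in \cite{konti} passes through six lemmas (A.5--A.10) and refers to other papers for the smoothness of the robust loss, the descent estimate and the final combination. Two parts of it have disappeared. First, Lemma~\ref{lem:ascent} replaces both the frozen-maximizer estimate (A.9) and the block summation (A.10), the two steps inherited from \cite{lin20}. None of our lemmas compares iterates more than one step apart. The number $B$ plays the role of the block length, but it need not be an integer or bear any relation to $T$. Second, we never differentiate a supremum. Smoothness of the robust loss (A.5) is therefore unnecessary, as are strong convexity of $c$, the condition $\gamma>L_{zz}$ and smoothness in $z$. These conditions remain useful for carrying out the maximization \eqref{eq:z}.

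That maximization may also be inexact. Suppose each $z_{t,i}$ is optimal up to an additive error $\rho$, and \eqref{eq:q} uses the resulting group losses, which lie in $[F_g(\theta_t)-\rho,F_g(\theta_t)]$. Define $\Gamma_t=P(\theta_t)-h_t(\theta_t)$, with $h_t$ as in the proof of Lemma~\ref{lem:model}. Then Lemmas~\ref{lem:model} and~\ref{lem:descent} are unchanged, and the right side of \eqref{eq:three} grows by at most $\rho$. This adds $8L\rho$ to \eqref{eq:onestep}, so Theorem~\ref{thm:main} holds as stated whenever $\rho\le\varepsilon^2/(64L)$.

The explicit bound \eqref{eq:T} holds for every $\varepsilon>0$, and the order of its first term is dictated by the step size. Indeed, if all groups share a loss of slope $2\varepsilon\le K$ on a long interval, each step there lowers $P$ by only $4\eta_\theta\varepsilon^2$. The second term is written to match \cite{konti}. Using $E_0\le LD$ in place of $E_0\le B\hat\Delta_0$ replaces it by $32L^2D/\varepsilon^2$.

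Finally, Assumption~\ref{as:D} is a condition on the trajectory, like the stronger hypothesis $q_{t,g}\ge\delta$ of \cite{konti}. The update \eqref{eq:q} does not enforce it. Example~\ref{ex} shows that the theorem fails if $D$ bounds only the divergences from the initial weights.

\section{Conclusion}\label{sec:conclusion}

We proved the convergence theorem of Konti et al.\ with two envelopes, one for the model and one for the group weights. Each is estimated by reusing its previous minimizer. Their weighted sum satisfies a one-step inequality, and summing that inequality gives both terms of the original bound.

\appendix

\section{The Hypothesis on the Weights}

A group whose loss stays below the others for a long time can lose so much weight that the algorithm ignores it after it becomes the worst group.

\begin{example}\label{ex}
Let $R\ge12$ be an integer. Take $d=1$, $\mathcal Z=\{1,2\}$, two groups with one sample $\xi_g=g$ each, $c(z,z')=(z-z')^2$, and $\gamma=\theta_0=R$. Let
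\[
\mathcal L(f_\theta;1)=H(\theta)=\int_0^\theta\min\{\max\{s,0\},2\}\,ds,
\qquad
\mathcal L(f_\theta;2)=\theta+1,
\]
so that Assumption~\ref{as:loss} holds with $K=2$ and $L=1$. Fix $\varepsilon=1/2$ and any $D\ge\ln2$, so that $\KL(p\|q_0)\le D$ for all $p$. With the step sizes of Theorem~\ref{thm:main}, the right side of \eqref{eq:T} is $\mathcal O(R)$ as $R\to\infty$, but none of the first $R^2$ iterates is $\varepsilon$-stationary.
\end{example}

\begin{proof}
Here $P(\theta)=\max\{0,\theta+1,2\theta-2\}$, $\hat\Delta_P\le2R$ and $\hat\Delta_0\le R$. The step sizes $\eta_q=1$ and $\eta_\theta\le1/256$ do not depend on $R$, which gives the bound $\mathcal O(R)$.

No $\theta\ge-1/2$ is $\varepsilon$-stationary. Indeed, let $w$ attain $M(\theta)$. If $w\le-1$, then $M'(\theta)=2(\theta-w)\ge1$. If $w>-1$, then $2(\theta-w)$ is a subgradient of $P$ at $w$, and is again at least $1$.

On $[-1,R]$ the two losses differ by less than $\gamma$, so \eqref{eq:z} leaves the samples in place. While $\theta_t$ lies in this interval, $u_t=\ln(q_{t,1}/q_{t,2})$ satisfies
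\[
u_0=0,\qquad u_{t+1}-u_t=H(\theta_t)-\theta_t-1\ge-\tfrac32 .
\]
When $\theta_t\ge3$, this increment equals $\theta_t-3\ge0$, and $\theta_t$ decreases by between $\eta_\theta$ and $2\eta_\theta$. Let $s$ be the first index with $\theta_s<3$, so that $\theta_s>0$. At least $R/(4\eta_\theta)\ge64R$ earlier iterates lie in $[R/2,R]$, and each adds at least $R/4$ to $u_t$. Thus $u_s\ge16R^2$.

We claim that $-ke^{-R^2}\le\theta_{s+k}<3$ for $0\le k\le R^2$. This suffices, since $R^2e^{-R^2}\le1/2$. The claim holds for $k=0$. If it holds up to some $k<R^2$, then $u_{s+k+1}\ge16R^2-\frac32R^2\ge R^2$, so $q_{s+k+1,2}\le e^{-R^2}$. Since $0\le H'(\theta)\le\max\{\theta,0\}$, the first group's part of the step cannot take $\theta_{s+k}$ below $\min\{\theta_{s+k},0\}$. The second group's part lowers it by at most $e^{-R^2}$. Neither part raises it, so the claim holds for $k+1$.
\end{proof}

\end{document}
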